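\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tf}{\tilde f}

\begin{document}

\title{\textbf{The Cost of Unknown Variable Scaling in Deterministic Derivative-Free Nonconvex Optimization}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far the $\mathcal{O}(n\epsilon^{-2})$ evaluation bound of the finite-difference trust-region method of Davar and Grapiglia extends to badly scaled problems. The objective is a possibly nonconvex function on $\R^n$ whose gradient becomes $1$-Lipschitz when each variable $x_i$ is multiplied by an unknown factor $\sqrt{L_i}$, with $\sigma\le L_i\le L$. Stationarity is measured in the scaled variables. Let $T=F/\epsilon^2$, where $F$ bounds the initial functional residual. When the scaling is known, $\mathcal{O}(nT)$ evaluations suffice. When only $\sigma$ and $L$ are known, we prove that every deterministic method needs $\Omega\big(n\sqrt{\min\{n,L/\sigma\}}\,T/\log^{6}(nT)\big)$ exact evaluations, provided that $n$ and $T$ exceed constant multiples of $\log^2(nT)$ and $\log^6(nT)$, respectively. For $T\ge n^{3/2}\log(2L/\sigma)$, two finite-difference methods together match this number of evaluations up to logarithmic factors. In this range, the optimal deterministic dimension factor is therefore $n^{3/2}$ as soon as $L/\sigma\ge n$. Randomized methods retain the factor $n$, up to a logarithm.
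\end{abstract}

\section{Introduction}

\subsection{Problem and Contributions}

Our subject is the problem
\begin{equation}\label{eq:prob}
\text{Minimize } f(x),\qquad x\in\R^n,
\end{equation}
where $f$ is smooth, bounded from below, possibly nonconvex, and known only through its values. Davar and Grapiglia \cite{DG} proposed a finite-difference trust-region method, TRFD-S, for \eqref{eq:prob} and its convexly constrained version. The user supplies one estimate $\sigma$ of the Lipschitz constant $L$ of $\nabla f$. If the estimate is correct and $f(x_0)-\inf f\le F$, the method reaches an $\epsilon$-approximate stationary point within $\mathcal{O}(nLF\epsilon^{-2})$ evaluations \cite[Corollary 3.11]{DG}. If it is wrong, both the accuracy and the cost change by powers of $L/\sigma$, but the cost stays linear in $n$. A single Lipschitz constant can also be estimated adaptively without losing this linear dependence \cite{G}.

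In applications, one constant is often a poor description of $f$. In the calibration problem of \cite{DG}, for example, the reference parameters range from $0.723$ to $447$. A more faithful model has one constant $L_i\in[\sigma,L]$ for each variable, and assumes that the gradient is $1$-Lipschitz in the scaled variables $\sqrt{L_i}\,x_i$. The norm of the gradient in these variables is
\begin{equation}\label{eq:measure}
\|\nabla f(x)\|_*=\left(\sum_{i=1}^n\frac{[\nabla f(x)]_i^2}{L_i}\right)^{1/2},
\end{equation}
and the goal is to bring it below $\epsilon$. Let
\[
T=F/\epsilon^2\qquad\text{and}\qquad R=L/\sigma .
\]
A user who knows $L_1,\dots,L_n$ can run TRFD-S in the scaled variables and pays $\mathcal{O}(nT)$ evaluations. A user who knows only $\sigma$ and $L$ can run it in the original variables, with the estimate $L$ and the tolerance $\sqrt{\sigma}\epsilon$, and obtains the bound $\mathcal{O}(nRT)$. One might hope that a better method could learn the scaling at a one-time cost and then proceed at the rate $nT$.

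We show that no deterministic method can do so, and we determine the loss up to logarithmic factors. Let $\ell=\log_2(nT)$. For absolute constants $c,C>0$, if $n\ge C\ell^2$ and $T\ge C\ell^6$, then every deterministic method needs at least
\[
c\,n\sqrt{\min\{n,R\}}\;T\,\ell^{-6}
\]
exact evaluations in the worst case (Theorem \ref{thm:lower}). Conversely, we give two deterministic finite-difference methods that need at most
\[
\mathcal{O}\big(n\sqrt{R}\,T+n^2\log(2R)\big)\ \ \text{(for $R\le n$)}
\qquad\text{and}\qquad
\mathcal{O}\big((n^{3/2}T+n^3\log(2R))\log n\big)
\]
evaluations (Theorems \ref{thm:up1} and \ref{thm:up2}). Both tolerate evaluation errors of unknown size up to $(\epsilon/(400n^2R))^2$. As in \cite{DG}, these bounds count the evaluations made until a suitable point is first reached. The second method also stops at such a point. The methods solve expensive auxiliary problems, and their purpose is to show that the lower bound has the right order. Table \ref{tab:1} collects the bounds.

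\begin{table}[h]
\centering
\begin{tabular}{|l|l|c|}
\hline
\textbf{Scaling} & \textbf{Method} & \textbf{Evaluations}\\ \hline
known & TRFD-S \cite{DG} & $\mathcal{O}(nT)$\\ \hline
unknown & TRFD-S \cite{DG} & $\mathcal{O}(nRT)$\\ \hline
unknown & best deterministic method & $\tilde\Theta\big(n\sqrt{\min\{n,R\}}\,T\big)$\\ \hline
unknown & random coordinate search (in expectation) & $\mathcal{O}(nT\log(nR))$\\ \hline
\end{tabular}
\caption{Cost of reaching $\|\nabla f(x)\|_*\le\epsilon$. The third row omits powers of $\ell$ and holds for $n\ge C\ell^2$ and $T\ge n^{3/2}\log(2R)$.}
\label{tab:1}
\end{table}

The closest earlier work concerns strongly convex functions with exact gradients. Kunstner et al.\ \cite{KPSH} use cutting planes to compete with the best diagonal preconditioner up to a factor of order $\sqrt n$, and Gao et al.\ \cite{GCYU} remove this factor asymptotically by online learning. Our lower bound excludes such a removal in the present setting. Our methods borrow from \cite{KPSH} the idea of turning each failed step into a cut in a space of scalings. The norm \eqref{eq:measure}, and the idea behind the last row of Table \ref{tab:1}, come from randomized coordinate descent \cite{N}. Peng, Tang and Jia \cite{PTJ} separate deterministic from randomized zeroth-order methods on nonconvex functions whose curvature has small trace. The auxiliary functions of subsections \ref{sec:family} and \ref{sec:resist} are of a related kind. The known optimality of the factor $n^2$ for direct search \cite{DVZ} concerns the choice of polling directions within one class of methods. To our knowledge, neither the lower bound nor the matching upper bounds for an unknown scaling were previously available.

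Our proof uses a resisting oracle \cite{NY}, as is customary for stationary points \cite{CDHS}. It chooses directions orthogonal to blocks of queries (see also \cite{W}), and it uses a doubling recursion in the spirit of Klee and Minty \cite{KM}. The final function is obtained by smooth interpolation, as in \cite{DS}. The new ingredient is the way the scaling is hidden. After the run, we declare a random half of the variables to have a large constant $L_i$. The difference of two query points is then either nearly sparse or long in the scaled norm. As a result, data produced by a function with curvature about $\sqrt{\min\{n,R\}}\,\sigma$ in a few dense directions are also consistent with curvature $\sigma$ on the other half of the variables.

\subsection{Contents}

Section \ref{sec:2} fixes the model and collects three auxiliary lemmas. Section \ref{sec:3} proves the lower bound. Section \ref{sec:4} describes and analyzes the methods that match it, and treats the randomized case.

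\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm, $[v]_i$ for the $i$-th entry of $v$, and $v_S$ for the restriction of $v$ to an index set $S$. Given $\Lambda=(L_1,\dots,L_n)$, we set $\|d\|_\Lambda^2=\sum_iL_i[d]_i^2$. Its dual norm is the norm $\|\cdot\|_*$ in \eqref{eq:measure}. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $\log$ is the natural logarithm.

\section{Assumptions and Auxiliary Results}\label{sec:2}

Let $n\ge2$ and $T\ge1$. Replacing $x$ by $\sqrt{\sigma}x$ does not change the value of \eqref{eq:measure}, so from now on $\sigma=1$ and $L=R$. An instance consists of a function $f$, a vector $\Lambda$ and an oracle $\tf$ with the following properties.

\begin{mdframed}
\textbf{A1.} $\Lambda\in[1,R]^n$, $f:\R^n\to\R$ is differentiable, and $\|\nabla f(x)-\nabla f(y)\|_*\le\|x-y\|_\Lambda$ for all $x,y\in\R^n$.\\[0.1cm]
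\textbf{A2.} $f(x_0)-\inf f\le F$.\\[0.1cm]
\textbf{A3.} The oracle is a function $\tf:\R^n\to\R$ with $|\tf-f|\le\delta\le\tau^2/4$, where $\tau=\epsilon/(200n^2R)$.
\end{mdframed}

\begin{definition}
A point $x$ is $\epsilon$-stationary if $\|\nabla f(x)\|_*\le\epsilon$. A deterministic method is given $n,x_0,R,F$ and $\epsilon$. It first evaluates $\tf(x_0)$, and it selects each later point as a function of the values received. We denote by $FE^*$ the least $N$ for which some deterministic method has, on every instance, an $\epsilon$-stationary point among its first $N$ evaluation points.
\end{definition}

\noindent A method that returns a point without evaluating it is covered by adding one evaluation. Integrating A1 along a segment gives
\begin{equation}\label{eq:taylor}
|f(x+d)-f(x)-\langle\nabla f(x),d\rangle|\le\tfrac12\|d\|_\Lambda^2 .
\end{equation}
This yields the usual estimate for forward differences.

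\begin{lemma}\label{lem:fd}
Suppose that A1 and A3 hold, and let $[g(x)]_i=(\tf(x+\tau e_i)-\tf(x))/\tau$. Then
\[
|[g(x)-\nabla f(x)]_i|\le L_i\tau\qquad\text{and}\qquad\|g(x)-\nabla f(x)\|_*\le\omega\equiv\frac{\epsilon}{200\,n^{3/2}\sqrt R}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:taylor}, the $i$-th error is at most $L_i\tau/2+2\delta/\tau\le L_i\tau$. The dual norm of the error is thus at most $\tau\sqrt{nR}=\omega$.
\end{proof}

\noindent The second lemma replaces a function that is well behaved only along the differences of a finite set by one that satisfies A1.

\begin{lemma}\label{lem:ext}
Let $\Lambda\in[1,R]^n$, let $E\subset\R^n$ be finite and nonempty, and let $\varphi$ be a $C^2$ function with
\begin{equation}\label{eq:dir}
\|\nabla^2\varphi(x)d\|\le\tfrac13\|d\|_\Lambda\qquad\text{for all }x\in\R^n\text{ and }d\in E-E .
\end{equation}
Then there is a function $f$ satisfying A1 such that $f=\varphi$ and $\nabla f=\nabla\varphi$ on $E$, and
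\[
\inf f\ge\varphi_{low}\equiv\min_{y\in E}\big\{\varphi(y)-\tfrac12\|\nabla\varphi(y)\|^2\big\}.
\]
\end{lemma}
\begin{proof}
We use the extension theorem of Wells \cite{Wells}, in the explicit form of \cite[Theorem 3.4]{ALM}, in the Hilbert space $(\R^n,\|\cdot\|_\Lambda)$. It states the following. Suppose that, for all $x,y\in E$,
\begin{equation}\label{eq:wells}
\varphi(y)-\varphi(x)-\tfrac12\langle\nabla\varphi(x)+\nabla\varphi(y),y-x\rangle+\tfrac14\|\nabla\varphi(y)-\nabla\varphi(x)\|_*^2\le\tfrac14\|y-x\|_\Lambda^2 .
\end{equation}
Let $u(x)=\min_{y\in E}\{\varphi(y)+\langle\nabla\varphi(y),x-y\rangle+\frac12\|x-y\|_\Lambda^2\}$. Then
\[
f=\operatorname{conv}\big(u+\tfrac12\|\cdot\|_\Lambda^2\big)-\tfrac12\|\cdot\|_\Lambda^2
\]
satisfies A1 and has the same values and gradients as $\varphi$ on $E$. Here $\operatorname{conv}$ denotes the convex envelope.

Let $d=y-x$. Since $\|\cdot\|_*\le\|\cdot\|\le\|\cdot\|_\Lambda$, \eqref{eq:dir} gives $\|\nabla\varphi(y)-\nabla\varphi(x)\|_*\le\frac13\|d\|_\Lambda$. It also bounds the first-order Taylor remainders at $x$ and at $y$ by $\frac16\|d\|_\Lambda^2$. The left-hand side of \eqref{eq:wells} is therefore at most $(\frac16+\frac1{36})\|d\|_\Lambda^2$, and \eqref{eq:wells} holds. Finally, $u\ge\varphi_{low}$, so $\varphi_{low}+\frac12\|\cdot\|_\Lambda^2$ is a convex minorant of $u+\frac12\|\cdot\|_\Lambda^2$. Hence $f\ge\varphi_{low}$.
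\end{proof}

\noindent We will also need a classical fact about centroids.

\begin{lemma}\label{lem:grun}
(Gr\"unbaum \cite{Gr}). Let $K\subset\R^n$ be a convex body. A closed half-space whose boundary passes through the centroid of $K$ contains at most a fraction $1-1/e$ of the volume of $K$.
\end{lemma}

\section{Lower Bound for Deterministic Methods}\label{sec:3}

The proof has three parts. We first build bounded functions whose gradient, inside a prescribed region, can be small only near the top of their range. We then show that a deterministic method needs about $n$ evaluations to climb one unit on some member of this family. Last, we choose the scaling.

\subsection{A Recursive Family of Functions}\label{sec:family}

Fix positive integers $q,\nu,m$, and set
\[
\gamma=\frac1{8m},\qquad M_l=(2+2\gamma)^l,\qquad r_0=1,\qquad r_l=M_{l-1}\ \ (l\ge1).
\]
Note that $2^l\le M_l\le2^{l+1}$ for $l\le m$. The points of $X_l=\R^{2q}\times(\R^\nu)^{l+1}$ are written $(y,z_0,\dots,z_l)$. Let
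\[
U=\{u\in\R^{2q}:\|u\|=1,\ \|u\|_\infty\le q^{-1/2}\}.
\]
For a direction $v=(v_y,v_z)\in X_l$, with $v_y\in\R^{2q}$, define
\begin{equation}\label{eq:semi}
|v|_U=\max_{u\in U}|\langle u,v_y\rangle|+\|v_z\|\le2\|v\| .
\end{equation}
Let $\chi(t)=t-\sin(2\pi t)/(2\pi)$ on $[0,1]$, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. This function is $C^2$, $0\le\chi'\le2$, $\chi(\frac12)=\frac12$, and $\chi'\ge1$ on $[\frac14,\frac34]$. Put
\[
w(\rho)=\chi\Big(\frac{22-\rho}{21}\Big),\qquad\theta(t)=\chi\Big(\frac{2(t-1+\gamma)}{\gamma}\Big).
\]
Then $w'\le-c_w$ on $[2,21]$, where $c_w=\chi'(1/21)/21\in(0,1)$. Moreover, $\theta(t)=0$ for $t\le1-\gamma$ and $\theta(t)=1$ for $t\ge1-\gamma/2$.

A \emph{key} is a vector $\kappa\in\R^\nu$ with $\|\kappa\|\le10$. We define families $\mathcal P_l$ of functions on $X_l$. A member of $\mathcal P_0$ is specified by $u\in U$ and a key $\kappa$:
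\begin{equation}\label{eq:base}
P=\frac{\gamma}{14}\big(3+3s+s^2w(\rho)\big)+\Big(1-\frac\gamma2\Big)\chi(3-\rho),\qquad s=\sin\langle u,y\rangle,\quad\rho=\|z_0-\kappa\| .
\end{equation}
For $1\le l\le m$, a member of $\mathcal P_l$ is specified by $P_1,P_2\in\mathcal P_{l-1}$ and a key $\kappa$. With $M=M_{l-1}$ and $\rho=\|z_l/M-\kappa\|$, it is $P=\Psi(P_1,P_2,\rho)$, where
\begin{align}
\Psi(p_1,p_2,\rho)={}&(1+\gamma)M-\chi(\rho-3)\Big[(1+\gamma)M-p_1-\gamma^2M\,\theta(p_1/M)\,w(\rho)\Big]\notag\\
&+\chi(3-\rho)\,p_2+\gamma M\chi\Big(\frac{5-\rho}4\Big).\label{eq:psi}
\end{align}
Both $P_1$ and $P_2$ are evaluated at $(y,z_0,\dots,z_{l-1})$. Away from the key, $P$ coincides with $P_1$ until $P_1$ is nearly maximal. At that stage a slope towards the key appears, and near the key one has to climb $P_2$. The two functions share their variables, so each level doubles the range while adding only $\nu$ dimensions.

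For $p_1,p_2\in[0,M]$, the bracket in \eqref{eq:psi} lies in $[0,(1+\gamma)M]$. Also, $\theta'\le4/\gamma$, and $\chi(\rho-3)$ and $\chi(3-\rho)$ are never both positive. It follows that
\begin{gather}
0\le\Psi\le(1+2\gamma)M+p_2,\label{eq:range}\\
\Psi=p_1\quad\text{if }\rho\ge5\text{ and }p_1\le(1-\gamma)M,\label{eq:hidden}\\
\partial_{p_1}\Psi\ge0,\qquad\partial_{p_2}\Psi\ge0,\qquad\partial_{p_1}\Psi+\partial_{p_2}\Psi\le1+4\gamma.\label{eq:mono}
\end{gather}
In addition, each of the four terms that arise in $\partial_\rho\Psi$ is nonpositive. The next lemma lists the properties of the family.

\begin{lemma}\label{lem:family}
Let $c_0=c_w/28$ and $0\le l\le m$. Every $P\in\mathcal P_l$ is $C^2$, and:\\[0.1cm]
(a) $0\le P\le M_l$;\\
(b) $\langle\nabla_{z_i}P,z_i\rangle\le0$ whenever $\|z_i\|\ge10r_i$;\\
(c) $\|\nabla P\|\ge c_0\gamma^2$ whenever $P<(1-\gamma/2)M_l$ and $\|z_i\|\le11r_i$ for all $i$;\\
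(d) $|\langle\nabla P,v\rangle|\le C(l+1)|v|_U$ and $|\langle\nabla^2P\,v,v'\rangle|\le C|v|_U|v'|_U$ everywhere, for all $v,v'\in X_l$.
\end{lemma}
\begin{proof}
We argue by induction on $l$. The expressions \eqref{eq:base} and \eqref{eq:psi} do not depend on $\rho$ when $\rho\le1$, so $P$ is $C^2$. Part (a) follows from \eqref{eq:base} and \eqref{eq:range}.

For (b) with $i=l$, note that $P$ is nonincreasing in $\rho$, and that $\langle z_l/r_l-\kappa,z_l\rangle\ge0$ when $\|z_l\|\ge10r_l$. For $i<l$, use \eqref{eq:mono} and the induction assumption.

In the situation of (c) we have $\rho\le21$. Let $l=0$. Then $P<1-\gamma/2$ forces $\rho>2$. Since $3+2sw\ge1$,
\[
\|\nabla_yP\|\ge\frac{\gamma}{14}\sqrt{1-s^2}\qquad\text{and}\qquad\|\nabla_{z_0}P\|\ge\frac{\gamma}{14}c_ws^2 .
\]
One of $\sqrt{1-s^2}$ and $s^2$ is at least $\frac12$, which gives (c). For $l\ge1$ we have $\|\nabla_{z_l}P\|=|\partial_\rho\Psi|/M$, and we distinguish three cases.\\[0.2cm]
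\textbf{Case I}: $2\le\rho\le4$. The last term of \eqref{eq:psi} gives $|\partial_\rho\Psi|\ge\gamma M/4$.\\[0.2cm]
\textbf{Case II}: $\rho>4$. If $P_1\ge(1-\gamma/2)M$, then $\theta(P_1/M)=1$ and $|\partial_\rho\Psi|\ge c_w\gamma^2M$. Otherwise $\|\nabla P_1\|\ge c_0\gamma^2$ by induction, and $\|\nabla P\|\ge\|\nabla P_1\|$ because $\partial_{p_1}\Psi\ge1$ and $\partial_{p_2}\Psi=0$.\\[0.2cm]
\textbf{Case III}: $\rho<2$. Here $P\ge(1+\frac32\gamma)M+P_2$, while $P<(1-\gamma/2)M_l\le(2+\gamma)M$. Thus $P_2<(1-\gamma/2)M$ and $\|\nabla P_2\|\ge c_0\gamma^2$. We conclude from $\partial_{p_1}\Psi=0$ and $\partial_{p_2}\Psi=1$.\\[0.2cm]
For (d), let $G_l$ and $H_l$ be the smallest constants that can replace $C(l+1)$ and $C$ for the whole family $\mathcal P_l$. By \eqref{eq:base} and \eqref{eq:semi}, $G_0,H_0\le C$. By \eqref{eq:psi} and $|\theta''|\le C/\gamma^2$,
\[
|\partial_\rho\Psi|+|\partial_\rho^2\Psi|\le CM,\qquad|\partial_\rho\partial_{p_i}\Psi|\le C,\qquad|\partial_{p_i}\partial_{p_j}\Psi|\le C/M .
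\]
Where $\rho\ge1$, the first and second derivatives of $\rho$ with respect to $z_l$ have norms at most $1/M$ and $1/M^2$. The chain rule and \eqref{eq:mono} then give
\[
G_l\le(1+4\gamma)G_{l-1}+C,\qquad H_l\le(1+4\gamma)H_{l-1}+C\,\frac{(1+G_{l-1})^2}{M_{l-1}} .
\]
Since $(1+4\gamma)^m\le2$ and $\sum_ll^22^{-l}<\infty$, we obtain $G_l\le C(l+1)$ and $H_l\le C$.
\end{proof}

\subsection{A Resisting Oracle}\label{sec:resist}

A \emph{strategy} on $X_l$ selects points $\xi_0,\xi_1,\dots\in X_l$, each as a function of the real numbers returned for the previous points. The following lemma says that every strategy climbs slowly on some member of $\mathcal P_l$.

\begin{lemma}\label{lem:resist}
Let $N<2^\nu$, $0\le l\le m$ and $\lambda=(1+2\gamma)/(1-2\gamma)$. For every strategy on $X_l$ there is $P\in\mathcal P_l$ such that, when the strategy receives the values of $P$,
\begin{equation}\label{eq:slow}
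P(\xi_j)\le\gamma+\lambda^l\,j/q,\qquad j=0,\dots,N-1 .
\end{equation}
\end{lemma}
\begin{proof}
By comparing volumes, $N$ balls of radius $5$ cannot cover a ball of radius $10$ in $\R^\nu$. Hence, given at most $N$ points of $\R^\nu$, some key is at distance more than $5$ from all of them.

Let $l=0$, and answer the first $\min\{q,N\}$ queries with the value $3\gamma/14$. Consider the polytope of vectors in $[-1,1]^{2q}$ that are orthogonal to the $y$-parts of these queries. Any vertex of it has at least $q$ entries equal to $\pm1$, so normalizing a vertex gives some $u\in U$. Choose a key at distance more than $5$ from the $z_0$-parts of the queries. The function \eqref{eq:base} then takes the value $3\gamma/14$ at all of them, which proves \eqref{eq:slow} for $j<q$. For $j\ge q$, \eqref{eq:slow} follows from $P\le1$.

Let $l\ge1$, and write $M=M_{l-1}$, $a=\lambda^{l-1}/q$ and $J=\lfloor(1-2\gamma)M/a\rfloor+1$. Deleting the block $z_l$ from each query gives a strategy on $X_{l-1}$. Let $P_1$ be the function provided for it by the induction assumption. In the run against $P_1$, every query with $j<\min\{J,N\}$ satisfies
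\[
P_1(\xi_j)\le\gamma+aj\le\gamma+(1-2\gamma)M\le(1-\gamma)M .
\]
Choose a key at distance more than $5$ from the vectors $z_l/M$ of these queries. By \eqref{eq:hidden}, $P=P_1$ at these queries for every choice of $P_2$. They are therefore also the first queries of the run against $P$, and they satisfy \eqref{eq:slow}.

If $J<N$, consider the rest of the run. Since $P_1$ and the key are fixed, the value of $P$ at a query is determined by the value of $P_2$ there. The rest of the run is thus a strategy on $X_{l-1}$ that receives values of $P_2$. By induction, we can choose $P_2$ with $P_2(\xi_j)\le\gamma+a(j-J)$ for $J\le j<N$. From \eqref{eq:range} and $(1+2\gamma)M\le\lambda aJ$ we get
\[
P(\xi_j)\le\lambda aJ+\gamma+a(j-J)\le\gamma+\lambda aj,
\]
which is \eqref{eq:slow}.
\end{proof}

\subsection{Worst-Case Lower Bound for Nonconvex Problems}

It remains to select the set $S$ of variables that will have $L_i=1$.

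\begin{lemma}\label{lem:S}
Let $E\subset\R^n$ have at most $N$ points, and let $s=\lceil\log_2(nN^2)\rceil+1$. There is a set $S\subset\{1,\dots,n\}$, containing exactly one index of each pair $\{2i-1,2i\}$ with $2i\le n$, that has the following property. Every $d\in E-E$ can be written as $d=d'+d''$ with
\[
\|d'\|_1\le\sqrt s\,\|d\|\qquad\text{and}\qquad\|d''\|\le\sqrt s\,\|d_{S^c}\| .
\]
\end{lemma}
\begin{proof}
For each $d\in E-E$, sort the indices by decreasing $|[d]_i|$ and cut the list into consecutive groups of size $s$, the last one possibly incomplete. Form $S$ by picking one index of each pair, uniformly and independently. A given complete group is contained in $S$ with probability at most $2^{-s}$, and there are at most $nN^2$ groups in total. So there is an $S$ for which every complete group meets $S^c$.

Let $d'$ be the part of $d$ on its first group. The first inequality is the Cauchy--Schwarz inequality. Each entry of a later group is bounded in absolute value by an entry of the preceding group whose index lies in $S^c$. Summing over the groups gives $\|d''\|^2\le s\|d_{S^c}\|^2$.
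\end{proof}

\noindent We can now prove the main result.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $\ell=\log_2(nT)$ and $\bar R=\min\{n,R\}$, and suppose that $n\ge C\ell^2$ and $T\ge C\ell^6$. For every deterministic method there is an instance satisfying A1--A3, with $\tf=f$ and $\Lambda\in\{1,\bar R\}^n$, on which none of the first
\[
c\,n\sqrt{\bar R}\;T\,\ell^{-6}
\]
evaluation points is $\epsilon$-stationary.
\end{theorem}
\begin{proof}
After a translation, $x_0=0$. Let $c_1\in(0,1)$ be an absolute constant, to be fixed at the end, and put
\[
m=\Big\lfloor\log_2\frac{c_1\sqrt{\bar R}\,T}{\ell^6}\Big\rfloor,\quad q=\Big\lfloor\frac n8\Big\rfloor,\quad\nu=\lceil2\ell\rceil,\quad b=\Big\lfloor\frac{n}{4\nu(m+1)}\Big\rfloor,\quad N=\Big\lfloor\frac{q2^m}6\Big\rfloor .
\]
If the constant in the hypotheses is large enough in terms of $c_1$, then $1\le m\le\ell$, $q\ge n/16$, $b\ge n/(48\ell^2)$, and $cc_1n\sqrt{\bar R}\,T\ell^{-6}\le N<2^\nu$.\\[0.2cm]
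\textbf{Part I}: \emph{The function that answers the queries.} Define a linear map $A:\R^n\to X_m$ as follows. The $i$-th entry of $y$ is $([x]_{2i-1}+[x]_{2i})/\sqrt2$, for $i\le2q$. The next $2b\nu(m+1)$ entries of $x$ are divided into consecutive blocks of length $2b$. Each entry of $(z_0,\dots,z_m)$ is the sum of its own block, divided by $\sqrt{2b}$. Then $AA^T=I$, and
\begin{equation}\label{eq:A}
|Ad|_U\le2\|d\|,\qquad|Ad|_U\le(q^{-1/2}+b^{-1/2})\|d\|_1\le C\ell\,n^{-1/2}\|d\|_1 .
\end{equation}
Let
\[
V=\sum_{i=0}^mr_i\int_0^{\|z_i\|/r_i}\chi(t-10)\,dt .
\]
This function is nonnegative and $C^2$, does not depend on $y$, and satisfies $V(0)=0$, $\|\nabla V\|\le\sqrt{m+1}$ and $\|\nabla^2V\|\le2$. Given $P\in\mathcal P_m$, set
\[
\varphi(x)=\alpha\,(V-P)(\beta Ax).
\]
The numbers $\alpha,\beta>0$ are specified in \eqref{eq:ab} below and depend only on $n,R,T$ and $\epsilon$.

A value of $\varphi$ is computed from one value of $P$, so the method induces a strategy on $X_m$. We extend it arbitrarily where the method is undefined or has stopped. Let $P$ be given by Lemma \ref{lem:resist}, and let $E$ be the set of the first $N$ evaluation points of the run on $\varphi$. Since $\lambda^m\le(1+8\gamma)^m\le e$, we have
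\[
P(\beta Ax)\le\tfrac18+\tfrac e6\,2^m<(1-\gamma/2)M_m\qquad\text{for }x\in E .
\]
By Lemma \ref{lem:family}(b), $\langle\nabla V,\nabla P\rangle\le0$, so $\|\nabla(V-P)\|\ge\max\{\|\nabla V\|,\|\nabla P\|\}$. If $\|z_i\|>11r_i$ for some $i$, then $\|\nabla V\|\ge1$. Otherwise Lemma \ref{lem:family}(c) applies. Using also Lemma \ref{lem:family}(d) and $AA^T=I$, we obtain
\begin{equation}\label{eq:grad}
\frac{c_0\,\alpha\beta}{64\,\ell^2}\le\|\nabla\varphi(x)\|\le C\ell\,\alpha\beta\qquad\text{for }x\in E .
\end{equation}
\textbf{Part II}: \emph{The scaling.} Take $S$ and $s\le C\ell$ from Lemma \ref{lem:S}. Set $L_i=1$ for $i\in S$ and $L_i=\bar R$ otherwise, so that $\|d\|\le\|d\|_\Lambda$ and $\|d_{S^c}\|\le\bar R^{-1/2}\|d\|_\Lambda$. For $d\in E-E$, \eqref{eq:A} and $\bar R\le n$ give
\[
|Ad|_U\le|Ad'|_U+|Ad''|_U\le C\ell\sqrt{s/n}\,\|d\|+2\sqrt s\,\|d_{S^c}\|\le C\ell^{3/2}\bar R^{-1/2}\|d\|_\Lambda .
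\]
By Lemma \ref{lem:family}(d) and \eqref{eq:A}, $\|\nabla^2\varphi(x)d\|\le C\alpha\beta^2|Ad|_U$ for every $x$. Hence
\[
\|\nabla^2\varphi(x)d\|\le C_1\,\alpha\beta^2\,\ell^{3/2}\bar R^{-1/2}\|d\|_\Lambda,
\]
where $C_1$ is an absolute constant that does not depend on $c_1$. We define $\alpha$ and $\beta$ by
\begin{equation}\label{eq:ab}
\alpha\beta=\frac{128\,\ell^2\epsilon}{c_0},\qquad\alpha\beta^2=\frac{\sqrt{\bar R}}{3C_1\ell^{3/2}} .
\end{equation}
Then \eqref{eq:dir} holds, and $\alpha=(\alpha\beta)^2/(\alpha\beta^2)\le C\ell^6\epsilon^2/\sqrt{\bar R}$.\\[0.2cm]
\textbf{Part III}: \emph{The instance.} Let $f$ be given by Lemma \ref{lem:ext}. It satisfies A1. Since $f=\varphi$ on $E$, the method has the same first $N$ evaluation points on $f$ as on $\varphi$. The entries $2i-1$ and $2i$ of $\nabla\varphi$ are equal, and the last entry is zero if $n$ is odd. Therefore $S$ carries half of $\|\nabla\varphi\|^2$. By \eqref{eq:grad} and \eqref{eq:ab},
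\[
\|\nabla f(x)\|_*\ge\|\nabla\varphi(x)\|/\sqrt2\ge\sqrt2\,\epsilon\qquad\text{for }x\in E .
\]
Finally, $0\in E$, $\varphi(0)\le0$ and $\varphi\ge-\alpha M_m$. Lemma \ref{lem:ext} and \eqref{eq:grad} give
\[
f(0)-\inf f\le\alpha2^{m+1}+C\ell^2(\alpha\beta)^2\le C_2\big(c_1+\ell^6/T\big)F,
\]
with $C_2$ absolute and independent of $c_1$. Choose $c_1\le1/(2C_2)$, and then take the constant in the hypotheses to be at least $2C_2$ and large enough for the first paragraph. This gives A2 and completes the proof.
\end{proof}

\section{Finite-Difference Methods for Unknown Scaling}\label{sec:4}

Both methods below use the approximation $g(\cdot)$ of Lemma \ref{lem:fd}. A successful iteration decreases $\tf$ by a fixed amount. An unsuccessful one provides information on $\Lambda$, and this can happen only a number of times that is independent of $T$. By A2 and A3, the total decrease of $\tf$ is at most $F+2\delta\le2F$.

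\subsection{Worst-Case Complexity Bound for Moderate Scaling}

The first method maintains a polytope of candidates for $(1/L_1,\dots,1/L_n)$. Its centroid defines an ellipsoidal trust region, over which a linear model is minimized.\\[0.3cm]
\noindent\textbf{Algorithm 1:} Trust regions shaped by cutting planes\\[0.2cm]
\textbf{Step 0.} Set $K_0=[0,1]^n$, $\Delta=\epsilon/(32\sqrt R)$, $J=\lceil\sqrt R\rceil$, $h=\Delta/J$ and $k:=0$.\\[0.2cm]
\textbf{Step 1.} Let $g_k=g(x_k)$, let $\bar p$ be the centroid of $K_k$, and let $\Gamma_k=(\sum_i[\bar p]_i[g_k]_i^2)^{1/2}$. If $\Gamma_k\le\epsilon/4$, set $x_{k+1}=x_k$ and
\[
K_{k+1}=\Big\{p\in K_k:\sum_i[p-\bar p]_i[g_k]_i^2\ge0\Big\},
\]
and go to Step 4.\\[0.2cm]
\textbf{Step 2.} Let $[d_k]_i=-[\bar p]_i[g_k]_i/\Gamma_k$, and evaluate $\tf$ at $y_j=x_k+jhd_k$ for $j=0,\dots,J$. If $\tf(y_J)\le\tf(x_k)-\epsilon\Delta/8$, set $x_{k+1}=y_J$ and $K_{k+1}=K_k$, and go to Step 4.\\[0.2cm]
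\textbf{Step 3.} Take the first $j$ with $\tf(y_{j+1})-\tf(y_j)>-\epsilon h/8$, and let $v=g(y_j)-g_k$. Set $x_{k+1}=x_k$ and
\[
K_{k+1}=\Big\{p\in K_k:\sum_i[p-\bar p]_i[v]_i^2\le0\Big\}.
\]
\textbf{Step 4.} Increase $k$ by one and return to Step 1.\\[0.3cm]
\noindent The lemma below shows that the cuts preserve a box attached to the true scaling.

\begin{lemma}\label{lem:box}
Suppose that A1 and A3 hold, and let $B=\prod_i[1/(2L_i),1/L_i]$. Assume that $B\subset K_k$ and that $x_k$ is not $\epsilon$-stationary. Then $B\subset K_{k+1}$, and any cut made at iteration $k$ has a nonzero normal vector.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:fd}, $\|g_k\|_*\ge\epsilon/2$. If the cut is made in Step 1, then $g_k\ne0$, and every $p\in B$ satisfies $\sum_i[p]_i[g_k]_i^2\ge\epsilon^2/8>\Gamma_k^2$.

Suppose that the cut is made in Step 3. Since $K_k$ has nonempty interior, $\bar p\in(0,1)^n$. Thus
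\[
\sum_i[d_k]_i^2/[\bar p]_i=1,\qquad\|d_k\|_\Lambda\le\sqrt R,\qquad\langle g_k,d_k\rangle=-\Gamma_k<-\epsilon/4 .
\]
We have $hR\le\epsilon/32$ and $h\ge\epsilon/(64R)\ge\tau$. By \eqref{eq:taylor} and Lemma \ref{lem:fd},
\[
\langle g(y_j),d_k\rangle\ge-\frac\epsilon8-\frac{hR}2-\frac{2\delta}h-\omega\sqrt R\ge-\frac\epsilon8-\frac\epsilon{64}-\frac\epsilon{128}-\frac\epsilon{128}.
\]
Hence $\langle v,d_k\rangle\ge3\epsilon/32$, so $v\neq0$, and the Cauchy--Schwarz inequality gives $\sum_i[\bar p]_i[v]_i^2\ge(3\epsilon/32)^2$. In contrast, A1 gives $\|v\|_*\le\Delta\sqrt R+2\omega\le3\epsilon/64$. So $\sum_i[p]_i[v]_i^2\le(3\epsilon/64)^2$ for all $p\in B$.
\end{proof}

\noindent A comparison of volumes now bounds the number of cuts.

\begin{theorem}\label{thm:up1}
Suppose that A1--A3 hold and that $R\le n$. Then Algorithm 1 reaches an $\epsilon$-stationary iterate after at most $C\big(n\sqrt R\,T+n^2\log(2R)\big)$ evaluations.
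\end{theorem}
\begin{proof}
Consider the iterations that precede the first $\epsilon$-stationary iterate. The volume of $B$ is at least $(2R)^{-n}$. By Lemmas \ref{lem:grun} and \ref{lem:box}, at most $3n\log(2R)$ of these iterations make a cut. Each of the others decreases $\tf$ by at least $\epsilon^2/(256\sqrt R)$, so there are at most $512\sqrt R\,T$ of them. Since $J\le n$, an iteration uses $\mathcal O(n)$ evaluations.
\end{proof}

\subsection{Worst-Case Complexity Bound for Arbitrary Scaling}

For large $R$, we learn instead how strongly a change in variable $i$ affects the $j$-th partial derivative. This is recorded in a weight $a_{ij}>0$. We write $\|d\|_{(i)}^2=\sum_ja_{ij}[d]_j^2$ and set
\[
H=1+\log n,\qquad D=\frac{\epsilon^2}{80H\sqrt n},\qquad d_{\min}=\frac{\epsilon}{20n\sqrt{HR}} .
\]
Since $H\le n$, we have $\tau\le\omega\le d_{\min}/8$.\\[0.3cm]
\noindent\textbf{Algorithm 2:} Regularization with learned pairwise weights\\[0.2cm]
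\textbf{Step 0.} Set $a_{ij}=1$ for all $i,j$, and $k:=0$.\\[0.2cm]
\textbf{Step 1.} Let $g_k=g(x_k)$ and
\[
m_k(d)=\langle g_k,d\rangle+3\sum_i|[d]_i|\,\|d\|_{(i)} .
\]
By any fixed rule, select $d$ with $m_k(d)\le-D$ whose nonzero entries are at least $d_{\min}$ in absolute value. If there is no such $d$, stop and return $x_k$.\\[0.2cm]
\textbf{Step 2.} If $\tf(x_k+d)-\tf(x_k)\le m_k(d)$, set $x_{k+1}=x_k+d$ and go to Step 5.\\[0.2cm]
\textbf{Step 3.} For $i=0,\dots,n$, let $y_i=x_k+\sum_{j\le i}[d]_je_j$ and
\[
Q_i=\tf(y_i)-\tf(x_k)+\sum_{j>i}[g(y_i)]_j[d]_j-\langle g_k,d\rangle-3\sum_{j\le i}|[d]_j|\,\|d\|_{(j)} .
\]
Here $Q_0=0$ and $Q_n>0$. By bisection, find $i$ with $Q_{i-1}\le0<Q_i$. Necessarily $[d]_i\neq0$.\\[0.2cm]
\textbf{Step 4.} Define $v\in\R^n$ by $[v]_j=0$ for $j<i$, and
\[
[v]_i=\frac{\tf(y_i)-\tf(y_{i-1})-[g(y_{i-1})]_i[d]_i}{[d]_i^2},\qquad[v]_j=\frac{[g(y_i)-g(y_{i-1})]_j}{[d]_i}\quad(j>i).
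\]
For every $j$, replace $a_{ij}$ by $(1-1/n)a_{ij}+[v]_j^2$. Set $x_{k+1}=x_k$.\\[0.2cm]
\textbf{Step 5.} Increase $k$ by one and return to Step 1.\\[0.3cm]
\noindent We first show that the weights remain compatible with the true scaling.

\begin{lemma}\label{lem:weights}
Suppose that A1 and A3 hold. Throughout Algorithm 2,
\begin{equation}\label{eq:inv}
\sum_ja_{ij}/L_j\le2nL_i\qquad\text{for all }i,
\end{equation}
and Step 4 is executed at most $n^2\log_2(2R^2)$ times.
\end{lemma}
\begin{proof}
Initially \eqref{eq:inv} holds because $L_j\ge1$ for all $j$. Consider an execution of Step 4. By A1 and Lemma \ref{lem:fd}, the part of $v$ with indices $j>i$ has dual norm at most $\sqrt{L_i}+2\omega/d_{\min}\le\frac54\sqrt{L_i}$. By \eqref{eq:taylor} and Lemma \ref{lem:fd},
\[
|[v]_i|\le\frac{L_i}2+\frac{L_i\tau}{d_{\min}}+\frac{2\delta}{d_{\min}^2}\le\frac{81}{128}L_i .
\]
Thus $\|v\|_*^2\le2L_i$, and the update preserves \eqref{eq:inv}.

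Next, with the weights before the update, direct substitution gives
\[
0<Q_i-Q_{i-1}=[d]_i\langle v,d\rangle-3|[d]_i|\,\|d\|_{(i)} .
\]
So $|\langle v,d\rangle|>3\|d\|_{(i)}$, and hence $\sum_j[v]_j^2/a_{ij}>9$. The update therefore multiplies $\prod_ja_{ij}$ by at least
\[
\Big(1-\frac1n\Big)^n\Big(1+\sum_j\frac{[v]_j^2}{a_{ij}}\Big)\ge\frac{10}4>2 .
\]
This product starts at $1$. By \eqref{eq:inv} and the arithmetic-geometric mean inequality, it never exceeds $(2R^2)^n$. Each of the $n$ rows is thus updated at most $n\log_2(2R^2)$ times.
\end{proof}

\noindent The next lemma justifies the stopping rule.

\begin{lemma}\label{lem:stop}
Suppose that A1 and A3 hold. If $x_k$ is not $\epsilon$-stationary, then a vector $d$ as required in Step 1 exists.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:fd}, $\|g_k\|_*\ge\epsilon/2$. Sort the numbers $|[g_k]_j|/\sqrt{L_j}$ in decreasing order. Since $\sum_{s\le n}1/s\le H$, there is an $s\in\{1,\dots,n\}$ such that the $s$ largest are all at least $\vartheta=\epsilon/(2\sqrt{sH})$. Let $t=\vartheta/(10\sqrt n)$. Put $[d]_j=-t\operatorname{sign}([g_k]_j)/\sqrt{L_j}$ on these $s$ indices, and $[d]_j=0$ elsewhere. The nonzero entries are at least $t/\sqrt R\ge d_{\min}$ in absolute value. By \eqref{eq:inv}, $\|d\|_{(i)}\le t\sqrt{2nL_i}$. Therefore
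\[
m_k(d)\le-st\vartheta+5st^2\sqrt n=-\frac{s\vartheta^2}{20\sqrt n}=-D.\qedhere
\]
\end{proof}

\noindent Together, the two lemmas give a bound whose leading term does not involve $R$.

\begin{theorem}\label{thm:up2}
Suppose that A1--A3 hold. Then Algorithm 2 stops at an $\epsilon$-stationary point after at most $C\big(n^{3/2}T+n^3\log(2R)\big)\log n$ evaluations.
\end{theorem}
\begin{proof}
At most $2F/D=160H\sqrt n\,T$ steps are accepted, and each of these iterations uses $\mathcal O(n)$ evaluations, as does the final one. By Lemma \ref{lem:weights}, at most $n^2\log_2(2R^2)$ steps are rejected. A rejected step requires $\mathcal O(\log n)$ gradient approximations. The returned point is $\epsilon$-stationary by Lemma \ref{lem:stop}.
\end{proof}

\noindent For large $T$, the upper and lower bounds now agree up to logarithmic factors.

\begin{corollary}\label{cor:main}
There are absolute constants $c,C>0$ such that, if $\ell=\log_2(nT)$, $n\ge C\ell^2$ and $T\ge n^{3/2}\log(2R)$, then
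\[
c\,n\sqrt{\min\{n,R\}}\;T\,\ell^{-6}\;\le\;FE^*\;\le\;C\,n\sqrt{\min\{n,R\}}\;T\log n .
\]
\end{corollary}
\begin{proof}
For large $C$, the hypotheses make $T$ large and give $\ell\le2\log_2T$, so Theorem \ref{thm:lower} applies. For the upper bound, use Theorem \ref{thm:up1} if $R\le n$ and Theorem \ref{thm:up2} otherwise. In both cases the condition on $T$ absorbs the additive term.
\end{proof}

\subsection{Complexity Bound for a Randomized Method}

The restriction to deterministic methods in Theorem \ref{thm:lower} cannot be dropped. To see this, we use a derivative-free version of the standard argument for random coordinate descent \cite{N}. At iteration $k$, draw $i$ uniformly from $\{1,\dots,n\}$. Let $x_{k+1}$ be a point with the lowest value of $\tf$ among $x_k$ and the points $x_k\pm2^{-j}\epsilon\,e_i$, $0\le j\le\lceil\log_2\sqrt{2nR}\,\rceil$.

\begin{theorem}\label{thm:rand}
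Suppose that A1--A3 hold. The expected number of evaluations made by this method before it reaches an $\epsilon$-stationary iterate is at most $CnT\log(nR)$.
\end{theorem}
\begin{proof}
Suppose that $x_k$ is not $\epsilon$-stationary, and let $\vartheta_i=\min\{\epsilon,|[\nabla f(x_k)]_i|/\sqrt{L_i}\}$. Then $\sum_i\vartheta_i^2\ge\epsilon^2$, and the indices with $\vartheta_i\ge\epsilon/\sqrt{2n}$ contribute at least $\epsilon^2/2$ to this sum. For such an index, one of the numbers $t=2^{-j}\epsilon\sqrt{L_i}$ lies in $[\vartheta_i/2,\vartheta_i]$. By \eqref{eq:taylor}, one of the two corresponding trial points decreases $f$ by at least $\vartheta_it-t^2/2\ge3\vartheta_i^2/8$. The conditional expectation of the decrease in $\tf$ is thus at least $3\epsilon^2/(16n)-2\delta\ge\epsilon^2/(8n)$. Since the total decrease is at most $2F$, the expected number of these iterations is at most $16nT$.
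\end{proof}

\section{Conclusion}

For nonconvex problems, the linear dependence on $n$ in the bound of \cite{DG} cannot be kept by a deterministic method that must adapt to an unknown scaling of the variables. In the parameter range of Corollary \ref{cor:main}, the number of evaluations is multiplied by $\sqrt{\min\{n,L/\sigma\}}$, up to logarithmic factors. This loss occurs with exact function values and without constraints, and randomization reduces it to a logarithm. We have not determined the exact logarithmic factors, or whether the additive terms in Theorems \ref{thm:up1} and \ref{thm:up2} are necessary. The convex and Polyak--\L{}ojasiewicz cases are not covered. It also remains open whether the factor $n^{3/2}$ can be attained with inexpensive subproblems, since Algorithm 2 searches globally over a nonconvex model.

\end{document}
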